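# On convex envelopes of bivariate functions with indefinite Hessian: two chains of convex edges and a logarithmic search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex envelope of a $\mathcal C^2$ function over a convex polygon, assuming that the Hessian is indefinite on the closed polygon and that the function is concave or strictly convex along each edge. We first prove that the strictly convex edges form at most two chains, and that an affine underestimator touches each chain at most once. For triangles, this makes a convexity condition of Locatelli and Schoen unnecessary. Next, let $t$ be the number of strictly convex edges. We compute the value and a supporting hyperplane of the envelope at an interior point through $O(\log t)$ one-dimensional, possibly nonconvex, subproblems and one three-dimensional convex problem with at most four nonlinear constraints. Earlier methods examine all $t$ edges. Finally, we show that a deterministic method which accesses the function along lines needs $\Omega(\log t)$ lines, and needs $\Omega(t)$ lines if the Hessian may vanish at a single vertex.

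KEYWORDS: convex envelopes, supporting hyperplanes, indefinite Hessian, polygons, query complexity.

## 1 Introduction

The bounds used in spatial branch-and-bound methods are only as good as the convex underestimators from which they are computed. The tightest underestimator of a function $f$ over a region is its convex envelope. Bivariate functions deserve special attention, since factorable problems can be decomposed into terms with one or two variables. The envelope of $xy$ over a rectangle is given in [1, 14], and its envelope over triangles is studied in [2, 9]. In [5, 17] fractional and other indefinite functions are treated over boxes. General polygons arise when the feasible region is projected onto the two variables of a term [15].

In [12] Locatelli and Schoen consider functions whose Hessian is indefinite in the interior of a polygon $P$ (their Condition 1) and which are concave or strictly convex along each edge (their Condition 2). They obtain two results on the envelope.

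- For triangles, their Theorem 2.2 reduces its evaluation to a one-dimensional problem. When all three edges are strictly convex, this needs their Condition 3: for some pair of edges, $f$ is strictly convex on every segment joining them.
- For a polygon with $t$ strictly convex edges, their Section 3 and Theorem 3.1 give the value and a supporting hyperplane through at most $3^t$ three-dimensional convex subproblems.

Several improvements followed. In [13] the subproblems are merged into one convex problem with $t$ nonlinear constraints. In [10] the envelope is described through a polyhedral subdivision, and in [11] it is obtained from KKT systems indexed by pairs and triples of edges and vertices. In [4] the latter approach is extended, for $xy$, to nonconvex polygons. In [6] a linear-time algorithm is proposed for piecewise linear-quadratic functions. The sampling technique of [3] can also be applied to the problem of [13], with a linear expected number of constraint tests.

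All these methods examine every strictly convex edge, and we ask whether this is necessary. We keep Condition 2 and require the Hessian to be indefinite on the boundary of $P$ as well as in its interior. This holds, wherever they are defined, for the functions $xy$, $y/x$ and $x\log(1+y)$ used as examples in [12]. Under these assumptions we prove the following.

- The strictly convex edges form at most two chains, and an affine underestimator touches each chain at most once (Theorems 2.1 and 2.2). Hence Condition 3 is not needed for triangles, and the one-dimensional formula extends to all polygons whose edges are all strictly convex (Corollary 2.2).
- For an interior point, $O(\log t)$ one-dimensional subproblems, not necessarily convex, identify at most four strictly convex edges such that all the others can be dropped (Theorem 3.1).
- The order $\log t$ is optimal for deterministic methods which access $f$ along lines (Theorem 4.1).

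The assumption on the boundary cannot be omitted. With a single degenerate vertex, $t/2$ lines may be needed (Observation 4.1).

The closest earlier result is [11, Observation 4.1], recalled in [4, Section 3.1]. For $f=xy$ it splits the edges of positive slope into lower and upper ones and excludes pairs of the same kind. Our first two theorems extend this property to the whole class above. The reduction to the boundary and the three-variable formulation are taken from [12]. The count of the chains is a classical rotation argument for a line field on a disc, and the shrinking of arcs in Theorem 2.2 is familiar from Kneser's proof of the four-vertex theorem [8]. The simultaneous search on two chains is modelled on algorithms for common tangents of convex polygons [7, 16].

Section 2 describes the contact points of affine underestimators. Section 3 presents the search, and Section 4 gives the lower bounds.

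## 2 Affine underestimators and chains of convex edges

Let $P\subset\mathbb R^2$ be a convex polygon with nonempty interior, and let $f$ be $\mathcal C^2$ in a neighborhood of $P$. Unless stated otherwise, the following conditions are in force.

**Condition A** $\det\nabla^2f<0$ at every point of $P$, boundary included.

**Condition B** Along each edge, $f$ is either concave (a *concave edge*) or strictly convex (a *convex edge*).

There are $t$ convex edges and $k$ concave ones. We denote by $W$ the set of endpoints of the concave edges. A *subpolygon* is the convex hull of at least three vertices of $P$.

An *underestimator on $X$* will always be an affine function $\ell$ with $\ell\le f$ on $X$. It *touches* the points of $X$ where $\ell=f$, which are its *contact points*. For $K$ in the interior of $P$ we have the standard formulas

$$CE_{f,P}(K)=\min\Big\{\sum_{i=1}^3\lambda_if(z_i)\ :\ z_i\in P,\ \lambda_i\ge0,\ \sum_{i=1}^3\lambda_i=1,\ \sum_{i=1}^3\lambda_iz_i=K\Big\}, \tag{1}$$

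$$CE_{f,P}(K)=\max\{\ell(K)\ :\ \ell\text{ is an underestimator on }P\}. \tag{2}$$

The solutions of (2) are called *optimal*. They are the supporting hyperplanes of the envelope at $K$. Comparing (1) and (2), an underestimator is optimal exactly when $K$ is in the convex hull of its contact points.

**Observation 2.1** *Let $Q$ be a subpolygon.*

1. *If $\ell$ is affine and $\ell\le f$ on $\partial Q$, then $\ell<f$ in the interior of $Q$. In particular, an underestimator on $W$ and on all convex edges is an underestimator on $P$.*
2. *Let $\ell,\ell'$ be underestimators on $Q$, and let $\ell$ touch $p$ and $q$. If a point of the open segment $(p,q)$ is in the convex hull of the contact points of $\ell'$, then $\ell'$ also touches $p$ and $q$.*

**Proof.** The Hessian of $f-\ell$ has a negative eigenvalue, so $f-\ell$ has no local minimum in the interior of $Q$. On a concave edge, its minimum is attained at an endpoint. This proves Point 1.

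For Point 2, we have $\ell'-\ell\ge0$ at the contact points of $\ell'$, hence at a point of $(p,q)$. Also $\ell'-\ell\le0$ at $p$ and $q$. Being affine, $\ell'-\ell$ vanishes on $[p,q]$. □

**Theorem 2.1** *The convex edges can be partitioned into two families, possibly empty, whose unions $C_1,C_2$ are arcs of $\partial P$ different from the whole of $\partial P$, and which have the following property. Let two convex edges meet at a vertex $V$, and let $u,v$ be their unit directions pointing away from $V$. If the edges belong to the same family, then*

$$u^T\nabla^2f(V)\,v<0. \tag{3}$$

*Otherwise this number is positive.*

**Proof.** Consider the complex-valued function

$$\omega=(f_{xx}-f_{yy})+2\mathrm i f_{xy}.$$

With $m=(f_{xx}+f_{yy})/2$ we have $\det\nabla^2f=m^2-|\omega|^2/4$, so $|m|<|\omega|/2$ on $P$. Since $P$ is simply connected, there is a continuous function $\varphi:P\to\mathbb R$ with $\omega=|\omega|e^{2\mathrm i\varphi}$. The second derivative of $f$ in the direction $(\cos\theta,\sin\theta)$ is

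$$m+\tfrac12|\omega|\cos(2\theta-2\varphi).$$

Put $\delta=\frac12\arccos(-2m/|\omega|)\in(0,\pi/2)$. At each point of $P$, the $\theta$-axis is divided into consecutive closed *sectors*

$$S_{2j}=[\varphi+j\pi-\delta,\ \varphi+j\pi+\delta],\qquad S_{2j+1}=[\varphi+j\pi+\delta,\ \varphi+(j+1)\pi-\delta],\qquad j\in\mathbb Z.$$

The second derivative is positive inside the even sectors and negative inside the odd ones. Two consecutive sectors have total length $\pi$.

Number the $n$ edges counterclockwise and extend the numbering periodically to $\mathbb Z$. Choose direction angles $\alpha_i$ of the edges $e_i$ with $0<\alpha_{i+1}-\alpha_i<\pi$ and $\alpha_{i+n}=\alpha_i+2\pi$.

If $e_i$ is convex, then at each of its points $\alpha_i$ lies in an even sector. The even sectors are disjoint and vary continuously, so the number $s_i$ of this sector is constant along $e_i$. In the same way, a concave edge has an odd number $s_i$. We call $s_i$ the *index* of the edge. Comparing sectors at the common vertex of $e_i$ and $e_{i+1}$ gives

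$$0\le s_{i+1}-s_i\le2,\qquad s_{i+n}=s_i+4. \tag{4}$$

Indeed, $s_{i+1}<s_i$ would imply $\alpha_{i+1}\le\alpha_i$, while $s_{i+1}\ge s_i+3$ would imply $\alpha_{i+1}-\alpha_i\ge\pi$.

Let $C_1$ consist of the edges $e_i$ with $s_i=0$, and $C_2$ of those with $s_i=2$. By (4), each family consists of at most $n-1$ consecutive edges, and every convex edge belongs to exactly one family.

Now let two convex edges meet at $V$, with $u$ along the incoming one. Put $H=\nabla^2f(V)$ and

$$a=u^THu\ge0,\qquad b=u^THv,\qquad c=v^THv\ge0.$$

Condition A gives $b^2>ac$. The directions with angle strictly between those of the two edges are $v-\lambda u$, $\lambda>0$, and $H$ takes on them the value $c-2b\lambda+a\lambda^2$. This is positive for all $\lambda>0$ if $b<0$, and negative for some $\lambda>0$ if $b>0$. The first alternative holds exactly when the two angles lie in the same sector. □

We call $C_1,C_2$ the *chains*. They are closed arcs and may share endpoints. The concave edges also form at most two arcs, so $|W|\le k+2$.

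Let $p$ be in the relative interior of a convex edge $e$. Let $d_e$ be the affine function which on $P$ equals the distance from the line of $e$. Let $\ell_p$ be the first-order Taylor polynomial of $f$ at $p$. The *pencil at $p$* is the family

$$\ell_p+\tau d_e,\qquad\tau\in\mathbb R.$$

Each member equals $f$ at $p$ and is strictly smaller than $f$ on the rest of $e$.

Let $X\not\subset e$ be a finite union of points of $P$ and of segments, other than $e$, joining vertices of $P$. Then

$$\tau_X=\min_{z\in X\setminus e}\frac{f(z)-\ell_p(z)}{d_e(z)} \tag{5}$$

is attained, because the ratio tends to $+\infty$ at the endpoints of $e$. The function $\ell_p+\tau_Xd_e$ is the member of the pencil with largest $\tau$ that underestimates on $X$, and it touches a point of $X\setminus e$. We say that it is obtained by *raising the pencil at $p$ against $X$*.

Let $Q$ be a subpolygon containing $e$. A *ruling of $Q$ at $p$* is a segment $[p,q]$, with $q\in\partial Q\setminus e$, whose endpoints are touched by one underestimator on $Q$. A ruling always exists: raise the pencil against the other edges of $Q$ and apply Observation 2.1. The line of a ruling meets $Q$ exactly in $[p,q]$, and it strictly separates the two arcs of $\partial Q\setminus\{p,q\}$.

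**Theorem 2.2** *Let $Q$ be a subpolygon containing a chain $C$. Every underestimator on $Q$ touches at most one point of $C$.*

**Proof.** Call a nondegenerate subarc of $C$ *bad* if one underestimator on $Q$ touches both its endpoints. By strict convexity, no bad arc lies within an edge.

Suppose that there is a bad arc with endpoints $p,q$. Choose a point $r$, not a vertex, in its middle third by length, and a ruling $[r,r']$ of $Q$.

- If $r'$ is on the arc, then the subarc between $r$ and $r'$ is bad.
- Otherwise, the line of the ruling strictly separates $p$ from $q$, so $(p,q)$ meets $[r,r']$. By Point 2 of Observation 2.1, the underestimator touching $r,r'$ also touches $p$. Hence the subarc between $p$ and $r$ is bad.

In both cases the new arc has at most $2/3$ of the original length. So there are arbitrarily short bad arcs.

A sufficiently short bad arc contains exactly one vertex $V$, and its endpoints $p,q$ lie in the relative interiors of the two edges at $V$. Let $u,v$ be the unit directions from $V$ to $p,q$. By (3) and continuity, we may assume that $\partial_u\partial_vf<0$ on $[V,p]$.

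Let $\ell$ be the underestimator touching $p,q$, and put $g=f-\ell$. Both points minimize $g$ on $Q$, and $v$ points into $Q$ at $p$. Thus $\partial_vg(p)\ge0$ and $\partial_vg(q)=0$. The sign of the mixed derivative and convexity along $[V,q]$ now give

$$0\le\partial_vg(p)<\partial_vg(V)\le\partial_vg(q)=0,$$

a contradiction. □

The next consequence lets us certify an underestimator on a whole chain after looking at only one of its edges.

**Corollary 2.1** *Let $Q$ be a subpolygon containing a chain $C$, and let $p\in C$ not be a vertex. Every ruling of $Q$ at $p$ ends outside $C$. A member of the pencil at $p$ which underestimates on $\partial Q\setminus C$ underestimates on $Q$.*

**Proof.** The first statement follows from Theorem 2.2. For the second, raise the pencil against the other edges of $Q$. This gives an underestimator $\ell_p+\tau^*d_e$ on $Q$ and a ruling $[p,q]$ with $q\notin C$. If $\ell_p+\tau d_e\le f$ at $q$, then $\tau\le\tau^*$. □

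**Corollary 2.2** *Let $K$ be in the interior of $P$. The minimum in (1) is attained with points of $W$ and at most one point of each chain. If $P$ has no concave edge, then*

$$CE_{f,P}(K)=\min_{q\in C_2}\ \frac{\|q'-K\|\,f(q)+\|q-K\|\,f(q')}{\|q-q'\|}, \tag{6}$$

*where $q'$ is the second point of $\partial P$ on the line through $q$ and $K$. In a triangle with three convex edges, exactly one vertex satisfies (3), and $C_2$ can be taken to be the opposite edge.*

**Proof.** The point $K$ is in the convex hull of the contact points of an optimal underestimator. These lie on $\partial P$, with at most one on each chain. A contact in the relative interior of a concave edge forces contact along that whole edge, so it can be replaced by points of $W$. Carathéodory's theorem gives the first statement.

Without concave edges there are exactly two contact points, since $K$ is interior. They are not both in $C_1$, which gives (6). In a triangle neither chain is the whole boundary, so one chain has two edges and the other has one. □

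For triangles, (6) is the one-dimensional problem of [12, Theorem 2.2]. The search for two edges satisfying Condition 3 is replaced by a sign test at the vertices.

**Example 2.1** Condition 3 does not follow from Conditions A and B. On the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, take

$$f(x,y)=x^2-3xy+y^2-20xy(x+y).$$

Here $f_{xx}=2-40y$, $f_{yy}=2-40x$ and $f_{xy}=-3-40(x+y)$. Both $|f_{xx}|$ and $|f_{yy}|$ are smaller than $|f_{xy}|$, so Condition A holds. The second derivatives along the edges, in the directions $(1,0)$, $(0,1)$, $(1,-1)$, are $2$, $2$, $50$.

The vertex satisfying (3) is the origin. By the proof of Theorem 2.1, each of the other two corners is cut off by a short segment on which $f$ is strictly concave. On the segment from $(1/4,0)$ to $(0,1)$, the second derivative at $(1/4,0)$ in the direction $(-1,4)$ is $-22$. Thus no pair of edges satisfies Condition 3, while (6) applies.

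## 3 Convex envelopes through a logarithmic number of subproblems

Fix $K=(x_0,y_0)$ in the interior of $P$. We assume that the vertices are stored counterclockwise in an array and that the sorted list of concave edges is given. A *one-dimensional subproblem* is one of the following tasks on a single segment of $P$:

- **(M)** find a minimizer over the segment of the ratio in (5);
- **(R)** find the net change of the argument of $\omega$ along the segment.

Raising a pencil against $X$ costs one subproblem (M) for each segment of $X$ and one comparison for each of its listed points. Subproblems (R) will only serve to locate the chains.

A subset of $\partial P$ is *inactive* if no optimal underestimator touches it. A subpolygon is *admissible* if it has $K$ in its interior and contains all contact points of all optimal underestimators. In particular, $P$ is admissible. If $p$ is the midpoint of an edge of a chain $C$, the two components of $C\setminus\{p\}$ are the *halves of $C$ at $p$*.

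**Lemma 3.1** *Let $Q$ be an admissible subpolygon containing $C$, and let $[p,q]$ be a ruling of $Q$ at the midpoint $p$ of an edge of $C$. Its line strictly separates the two halves of $C$ at $p$. A half is inactive unless $K$ lies strictly on the same side as that half.*

**Proof.** The halves are separated because $q\notin C$. Suppose that an optimal underestimator $\ell$ touches a point $r$ of one half, and that $K$ is not strictly on the side of $r$.

Then the segment $(r,K]$ meets the line at a point $z$. This point is interior to $Q$, so $z\in(p,q)$. Since $r$ and $K$ are in the convex hull of the contact points of $\ell$ in $Q$, so is $z$. By Observation 2.1, $\ell$ touches $p$ as well as $r$, contradicting Theorem 2.2. □

So a ruling allows us to discard half of a chain. However, computing a ruling at a point of $C_1$ requires a search over $C_2$. The next lemma avoids this inner search. It either produces a ruling or produces a line separating two rulings that are never computed.

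**Lemma 3.2** *Suppose that both chains have at least two edges, and let $p_i$ be the midpoint of an edge of $C_i$, $i=1,2$. With four subproblems (M) and $O(k+1)$ elementary operations, one can find an inactive half of $C_1$ at $p_1$ or of $C_2$ at $p_2$.*

**Proof.** Let $\sigma_i$ be the segment joining the endpoints of $C_i$, and put

$$X=W\cup\sigma_1\cup\sigma_2\cup\{p_1,p_2\}.$$

Raise the pencil at $p_i$ against $X$. This gives $\ell_i$ and a contact point $q_i\in X$ outside the edge of $p_i$. By Corollary 2.1, applied to the convex hull of $C_i$, the function $\ell_i$ underestimates on $C_i$. It also underestimates on the concave edges. Put $D=\ell_1-\ell_2$. Since $p_1,p_2\in X$,

$$D(p_1)\ge0\ge D(p_2).$$

We evaluate $D$ at the endpoints of the chains and distinguish three cases.

1. *$D\ge0$ at both endpoints of $C_1$.* Then $D\ge0$ on $\sigma_1$. As $C_2$ has at least two edges, $p_2$ is outside the convex hull of $C_1$. For each $z\in C_1$, the segment $[z,p_2]$ therefore meets $\sigma_1$ at a point other than $p_2$. Together with $D(p_2)\le0$, this gives $D(z)\ge0$.

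   Hence $\ell_2\le\ell_1\le f$ on $C_1$, and $\ell_2$ is an underestimator on $P$. Thus $[p_2,q_2]$ is a ruling of $P$, and Lemma 3.1 gives an inactive half of $C_2$.

2. *$D\le0$ at both endpoints of $C_2$.* By symmetry, $[p_1,q_1]$ is a ruling of $P$, and we obtain an inactive half of $C_1$.

3. *There are endpoints $a_1$ of $C_1$ and $a_2$ of $C_2$ with $D(a_1)<0<D(a_2)$.* Exchanging the chains if necessary, assume $D(K)\le0$. We claim that $P$ has a ruling $[p_1,q]$ with $D(q)\ge0$.

   If $\ell_1$ underestimates on $P$, take $q=q_1$. Then $\ell_1(q)=f(q)\ge\ell_2(q)$, because $q\in X$.

   Otherwise, raising the pencil at $p_1$ against all the other edges of $P$ gives a smaller parameter $\tau$ than that of $\ell_1$. The resulting ruling $[p_1,q]$ satisfies $f(q)<\ell_1(q)$. Since $\ell_1$ underestimates on $C_1$ and on the concave edges, $q\in C_2$. Therefore $\ell_2(q)\le f(q)<\ell_1(q)$, and the claim follows.

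   Now $D\ge0$ on this ruling, while $D<0$ on $[a_1,K)\subset P$. So $[a_1,K)$ misses the line of the ruling, and $K$ lies on that line or on the side of $a_1$. By Lemma 3.1, the half of $C_1$ which does not contain $a_1$ is inactive. Identifying this half does not require knowledge of $q$. □

**Theorem 3.1** *Let Conditions A and B hold, let $t\ge2$, and let $K=(x_0,y_0)$ be in the interior of $P$. There is a deterministic procedure which returns a set $E^*$ of at most four convex edges such that the convex problem*

$$\begin{array}{lll}\displaystyle\max_{a,b,c}&c&\\ &f(x,y)-[a(x-x_0)+b(y-y_0)+c]\ge0&\forall\,(x,y)\in W\\ &\displaystyle\min_{(x,y)\in e}\big\{f(x,y)-[a(x-x_0)+b(y-y_0)+c]\big\}\ge0&\forall\,e\in E^*\end{array}\tag{7}$$

*has optimal value $CE_{f,P}(K)$. Its optimal solutions are exactly the supporting hyperplanes of the envelope at $K$.*

*The procedure uses $O(\log t)$ one-dimensional subproblems, $O(\log t)$ evaluations of $f$ and $\nabla f$, the values of $f$ on $W$, and $O((k+1)\log t)$ elementary operations.*

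**Proof.** *Step 1: locating the chains.* Fix the value of $\varphi$ at one vertex. One subproblem (R) then gives $\varphi(p)$ at the midpoint $p$ of any convex edge $e_i$, $1\le i\le n$. The angle $\alpha_i$ is the determination of the direction of $e_i$ in $[\alpha_1,\alpha_1+2\pi)$. Since $\delta<\pi/2$, the index $s_i$ is twice the integer nearest to $(\alpha_i-\varphi(p))/\pi$.

By (4), the indices of the convex edges among $e_1,\dots,e_n$ are nondecreasing and take at most three values. Two binary searches over these $t$ edges therefore determine $C_1$ and $C_2$.

*Step 2: searching both chains.* We maintain a run $A_i$ of consecutive edges of $C_i$, initially all of them. The other edges of $C_i$ are called *removed*. The invariant is that every removed edge, with its endpoints, is inactive.

If $A_i$ has $\nu\ge3$ edges, let $p_i$ be the midpoint of its $\lceil\nu/2\rceil$-th edge. Once a half of $C_i$ at $p_i$ is known to be inactive, we remove the edges contained in that half. At most $\lfloor\nu/2\rfloor+1$ edges remain, so $\nu-2$ is at least halved.

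While both runs have at least three edges, we apply Lemma 3.2 and shorten one of them. After $O(\log t)$ applications, one run, say $A_2$, has at most two edges.

*Step 3: searching the remaining chain.* Suppose that $A_1$ still has at least three edges. The removed edges of $C_2$ form at most two arcs. Let $Q$ be the subpolygon obtained from $P$ by replacing each of these arcs with its chord.

By the invariant, $Q$ contains all contact points of optimal underestimators, and hence contains $K$. The new chords contain no such contact point, because each of their points is interior to $P$ or lies on a removed edge. Since these chords are edges of $Q$, and $K$ is a convex combination of contact points, $K$ is on neither of them. The other edges of $Q$ lie on $\partial P$. Hence $Q$ is admissible.

Let $X$ consist of $W$, the edges of $A_2$ and the new chords. It has at most four segments. An underestimator on $X$ underestimates on $\partial Q\setminus C_1$. By Corollary 2.1, raising the pencil at $p_1$ against $X$ therefore gives a ruling of $Q$. Lemma 3.1 then gives an inactive half of $C_1$. After $O(\log t)$ repetitions, $A_1$ also has at most two edges.

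*Step 4: the reduced problem.* Let $E^*=A_1\cup A_2$, and let $R$ be the union of the removed edges, a compact inactive set. The left-hand sides in (7) are minima of affine functions of $(a,b,c)$, so the problem is convex.

Let $\ell^*$ be optimal for (2). It is feasible for (7). Let $\ell$ be any feasible solution of (7) with $\ell(K)\ge\ell^*(K)$. Take the largest $\lambda\in[0,1]$ for which

$$\ell_\lambda=(1-\lambda)\ell^*+\lambda\ell$$

underestimates on $R$. By Observation 2.1, $\ell_\lambda$ underestimates on $P$. Since $\ell_\lambda(K)\ge\ell^*(K)$, it is optimal, and so $\ell_\lambda<f$ on $R$. By compactness and the choice of $\lambda$, this forces $\lambda=1$. Thus $\ell$ is optimal for (2), and the two problems have the same optimal solutions.

There are $O(\log t)$ iterations in total. Each uses $O(1)$ subproblems and evaluations, and $O(k+1)$ elementary operations. □

A subproblem (M) on a chord is a univariate global minimization and need not be convex. It is quasiconvex if $f$ is convex on the segment, and it is solved at an endpoint if $f$ is concave there. For polynomial or rational $f$ of bounded degree, both (M) and (R) reduce to finding real roots of univariate polynomials of bounded degree. For quadratic $f$, the function $\omega$ is constant and (M) needs only a square root. Thus, for $xy$, the four edges are found with $O((k+1)\log t)$ arithmetic operations and square roots.

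At a boundary point $K$ the value of the envelope needs no search. It is $f(K)$ on a convex edge, and it is given by linear interpolation on a concave edge.

## 4 Lower bounds

We now allow a method to know $P$, $K$, the type of each edge and the values of $f$ on $W$. It obtains further information through *line queries*. Such a query names a line and returns $f$, $\nabla f$ and $\nabla^2f$ at all points of $P$ on that line. All computation is free.

In this model the procedure of Theorem 3.1, including the solution of (7), uses $O(\log t)$ queries.

**Theorem 4.1** *For every $t\ge2$ there are a polygon $P$, an interior point $K$, and a class of smooth functions satisfying Conditions A and B, with $t$ convex and two concave edges, for which the following holds. Every deterministic method that returns the exact value $CE_{f,P}(K)$ on this class needs more than $\log_3(t-1)$ line queries in the worst case.*

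**Proof.** Let

$$f_0(x,y)=x^2+y(1-y),\qquad K=(0,1/2),\qquad\gamma(x)=1-x^2/100.$$

Let $\Gamma$ be the graph of $\gamma$ over $|x|\le1/10$. Let $\mathcal F$ consist of the functions $f_0+\psi$, where $\psi$ is smooth and has, together with its partial derivatives up to order two, supremum norm less than $1/10$. We use polygons

$$P=\{(x,y):|x|\le1,\ 0\le y\le\eta(x)\},$$

where $\eta$ is the minimum of $t-1$ distinct tangent lines of $\Gamma$, to be chosen later. For $f\in\mathcal F$ we have $f_{xx}>1.9$, $-2.1<f_{yy}<-1.9$ and $|f_{xy}|<0.1$. Hence Condition A holds, the two vertical edges are concave, and the other $t$ edges are convex.

For $r\in\Gamma$, let $r'$ be the point of the bottom edge on the line through $r$ and $K$. Write $K=\lambda r+(1-\lambda)r'$, with $0<\lambda<1$. Let $\ell_{f,r}$ be the affine function which is tangent to $f$ along the bottom edge at $r'$ and equals $f$ at $r$. Put $g=f-\ell_{f,r}$, and let $\varepsilon(f,r)$ be the derivative of $g(x,\gamma(x))$ at the abscissa $x_r$ of $r$. This number is continuous in $r$.

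We claim that, if $\varepsilon(f,r)=0$ and $\eta$ is tangent to $\Gamma$ at $r$, then

$$CE_{f,P}(K)=\lambda f(r)+(1-\lambda)f(r'). \tag{8}$$

The coefficient of $y$ in $\ell_{f,r}$ is

$$\frac{f(r)-f(r')-f_x(r')(x_r-x_{r'})}{\gamma(x_r)}.$$

The contribution of $f_0$ is nonnegative and $|x_r-x_{r'}|<0.21$, so this coefficient exceeds $-1/4$. On the graph of $\eta$ we have $y\ge0.99$ and $f_y<-0.88$, hence $g_y<0$.

The function $g(x,\eta(x))$ is convex between breakpoints. At a breakpoint its derivative increases, since $\eta'$ decreases and $g_y<0$. So it is convex on $[-1,1]$. It vanishes with its derivative at $x_r$, and is therefore nonnegative. Also $g\ge0$ on the bottom edge. By Observation 2.1, $\ell_{f,r}$ is an underestimator touching $r$ and $r'$, which proves (8).

Next we build a ternary tree of depth $h=\lfloor\log_3(t-1)\rfloor$. A node is a triple $(f,r,U)$, where $f\in\mathcal F$, $r\in\Gamma$, $\varepsilon(f,r)=0$, and $U$ is a closed disc centered at $r$. The root has $f=f_0$, $r=(0,1)$ and radius $1/20$.

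Given a node, choose a smooth function $\chi$ supported in $U$ and equal to $1$ near $r$. For $\tilde r\in\Gamma$ close to $r$, put

$$\tilde f=f-\varepsilon(f,\tilde r)(x-x_{\tilde r})\chi.$$

Then $\ell_{\tilde f,\tilde r}=\ell_{f,\tilde r}$ and $\varepsilon(\tilde f,\tilde r)=0$. Moreover $\tilde f\in\mathcal F$ when $\tilde r$ is close enough to $r$, because $\varepsilon(f,\tilde r)\to0$.

Choose three such points $\tilde r$. They are not collinear, so they have discs inside $U$ small enough that no line meets all three. These are the children of the node. The function of a child agrees with that of its parent outside $U$. There are at most $t-1$ leaves, and we choose $\eta$ tangent to $\Gamma$ at all their points, adding further tangents if necessary.

An adversary starts at the root. On each query it moves to a child whose disc is missed by the line, and answers with the function of that child. This is consistent with the earlier answers and with the values on $W$.

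If the method stops after at most $h$ queries, continue to a leaf $(f,r,U)$. No queried line meets $U$. With $\chi$ as above and $\mu>0$ small, $f$ and $f-\mu\chi$ both belong to $\mathcal F$ and give the same answers. By (1) and (8),

$$CE_{f-\mu\chi,P}(K)\le\lambda(f(r)-\mu)+(1-\lambda)f(r')<CE_{f,P}(K).$$

The method is therefore wrong on one of the two functions. □

Indefiniteness on the boundary was used only in Theorem 2.1 and in locating the chains. We finally show that it cannot be dropped.

**Observation 4.1** *Suppose that Condition A is allowed to fail at one vertex. Then, for every $t\ge2$, one underestimator may touch all $t$ convex edges at their midpoints, and a deterministic method may need at least $t/2$ line queries to return $CE_{f,P}(K)$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Put $N=2t$ and $f(z)=\operatorname{Re}z^N$. The determinant of the Hessian is $-N^2(N-1)^2|z|^{2N-4}$, which is negative except at $0$. Let $P$ have vertices $0$ and

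$$V_j=\frac{e^{\mathrm i(2j+1)\pi/(2N)}}{\cos(\pi/(2N))},\qquad j=0,\dots,N-1.$$

The function vanishes at all vertices and along the two edges through $0$. The edge $[V_{j-1},V_j]$ is parametrized by $z=e^{\mathrm ij\pi/N}(1+\mathrm is)$, $|s|\le\tan(\pi/(2N))$. On it,

$$f=(-1)^j\operatorname{Re}(1+\mathrm is)^N,\qquad\frac{d^2f}{ds^2}=(-1)^{j+1}N(N-1)\operatorname{Re}(1+\mathrm is)^{N-2}.$$

The last real part is positive. So the $t$ edges with odd $j$ are convex, with minimum $-1$ at their midpoints, and all other edges are concave.

Observation 2.1 needs indefiniteness only in the interior. Hence the constant $-1$ is an underestimator touching these $t$ midpoints, and the envelope equals $-1$ at their centroid $K$.

The midpoints lie on a circle, so fewer than $t/2$ lines miss a small disc around one of them. Subtracting a sufficiently small smooth bump supported in this disc preserves the assumptions and all the answers. By (1), it makes the envelope at $K$ smaller than $-1$. □

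## 5 Conclusions

We have considered bivariate functions whose Hessian is indefinite on a closed convex polygon and which are concave or strictly convex along its edges. In Section 2 we showed that their strictly convex edges form at most two chains, each carrying at most one contact point of an underestimator. In this setting the one-dimensional formula of [12] for triangles holds without Condition 3. In Section 3 we used the chains to reduce the $t$ nonlinear constraints of the envelope problem at an interior point to at most four, through $O(\log t)$ one-dimensional subproblems. In Section 4 we proved that this order is optimal for deterministic line queries, and that a linear number of queries may be needed when the Hessian degenerates at one vertex. We do not know whether a logarithmic bound holds for the whole class when $f$ can be accessed only along the edges, where no nonconvex search is needed.

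## References

[1] F. A. Al-Khayyal, J. E. Falk, Jointly constrained biconvex programming, *Mathematics of Operations Research*, 8: 273-286 (1983)

[2] K. M. Anstreicher, S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Mathematical Programming*, 124: 33-43 (2010)

[3] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM*, 42: 488-499 (1995)

[4] A. Göß, J. Krause, M. Kuchlbauer, T. Kuen, On convex envelopes of bilinear terms over polygonal domains, arXiv:2610.39826 (2026)

[5] M. Jach, D. Michaels, R. Weismantel, The convex envelope of (n-1)-convex functions, *SIAM Journal on Optimization*, 19: 1451-1466 (2008)

[6] T. Karmarkar, Y. Lucet, Computing the convex envelope of bivariate piecewise linear-quadratic functions in linear time, arXiv:2609.19343 (2026)

[7] D. Kirkpatrick, J. Snoeyink, Tentative prune-and-search for computing fixed-points with applications to geometric computation, *Fundamenta Informaticae*, 22: 353-370 (1995)

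[8] H. Kneser, Neuer Beweis des Vierscheitelsatzes, *Christiaan Huygens*, 2: 315-318 (1922/23)

[9] J. Linderoth, A simplicial branch-and-bound algorithm for solving quadratically constrained quadratic programs, *Mathematical Programming*, 103: 251-282 (2005)

[10] M. Locatelli, Polyhedral subdivisions and functional forms for the convex envelopes of bilinear, fractional and other bivariate functions over general polytopes, *Journal of Global Optimization*, 66: 629-668 (2016)

[11] M. Locatelli, Convex envelopes of bivariate functions through the solution of KKT systems, *Journal of Global Optimization*, 72: 277-303 (2018)

[12] M. Locatelli, F. Schoen, On convex envelopes and underestimators for bivariate functions, preprint, *Optimization Online* (2009)

[13] M. Locatelli, F. Schoen, On convex envelopes for bivariate functions over polytopes, *Mathematical Programming*, 144: 65-91 (2014)

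[14] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Convex underestimating problems, *Mathematical Programming*, 10: 147-175 (1976)

[15] B. Müller, F. Serrano, A. Gleixner, Using two-dimensional projections for stronger separation and propagation of bilinear terms, *SIAM Journal on Optimization*, 30: 1339-1365 (2020)

[16] M. H. Overmars, J. van Leeuwen, Maintenance of configurations in the plane, *Journal of Computer and System Sciences*, 23: 166-204 (1981)

[17] M. Tawarmalani, N. V. Sahinidis, Semidefinite relaxations of fractional programs via novel convexification techniques, *Journal of Global Optimization*, 20: 137-158 (2001)
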